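# Expected Generalization Error for Least Squares Regression With Spiked Data and Discrete Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix formulas for the risk of minimum-norm least squares hold in probability for very general i.i.d. noise. Whether they give the *expected* risk depends on the smallest nonzero singular value on exponentially rare events, which the usual estimates for discrete random matrices discard. We bound the pseudoinverse at every scale. Suppose the entries of an $n\times d$ matrix are i.i.d., centered, and take finitely many values with algebraic ratios, and let $N=\max(n,d)$. For the smallest nonzero singular value, we remove the additive exponential term from the Rudelson–Vershynin inequality. The exponent loses a factor of order $\log N$, and this loss is unavoidable for $\pm1$ entries in the proportional regime. It follows that the expected variance obeys the Gaussian double descent formula whenever $|n-d|\ge C\log N$. For $d/n\to c\neq1$, we also compute the expected risk with a spike of bounded strength that is specified to $o(n)$ bits, with the variance accurate to $o(1/d)$. An arithmetic hypothesis is necessary. Among standardized laws with finitely many atoms, each of algebraic mass, the variance converges in every $L^q$ exactly when the distribution function is Hölder continuous or the values are finitely many with algebraic ratios. For one five-valued noise, replacing $\sqrt2$ by $\pi$ changes the expected risk from bounded to $e^{\Omega(n^2)}$.

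## 1 Introduction

The risk of minimum-norm least squares is the standard example of double descent. Let $A\in\mathbb R^{n\times d}$ have i.i.d. entries with mean zero and variance one. Label noise of variance $\sigma^2$ adds $\sigma^2\|A^\dagger\|_F^2$ to the test error, where $A^\dagger$ is the Moore–Penrose pseudoinverse. Under a mild moment condition, Hastie et al. (2022) show that if $d/n\to c\ne1$, then almost surely
$$
\|A^\dagger\|_F^2\longrightarrow V(c):=\frac{\min(c,1)}{|1-c|}. \tag{1.1}
$$
The limit is the same for every entry law. For Gaussian entries it also holds in expectation (Belkin et al., 2020).

One gradient step adds a low-rank spike to the features of a two-layer network (Ba et al., 2022; Moniri et al., 2023). With this motivation, Li & Sonthalia (2024) study data $X=\theta vu^T+A$. They seek the *expected* risk of unregularized least squares to accuracy $o(1/d)$, because the spike changes the variance at order $1/d$. Their noise is i.i.d. and rotationally bi-invariant, and together these conditions force it to be Gaussian. Their calculation uses the spectrum of $A$ only through the Marchenko–Pastur law, so one might expect a similar answer for any noise.

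*For which noise is this true?* To our knowledge, the question has been open even for $\pm1$ entries, without a spike, at leading order. A $\pm1$ matrix can have a super-exponentially large pseudoinverse, and the known singular value bounds fail with exponentially small probability. They therefore do not even show that the expected risk is bounded.

**Contributions**

(i) For noise taking finitely many values with algebraic ratios, we prove a tail bound for $\|A^\dagger\|$ that holds at all scales and has no additive error term (Theorem 4). Its exponent has the optimal order for $\pm1$ noise in the proportional regime. It gives the expected variance outside a logarithmic window around $n=d$ (Corollary 1).

(ii) We compute the expected risk for both spiked models of Li & Sonthalia (2024), for spikes of bounded strength and $c\neq1$ (Theorem 5). The noise can be as in (i), with a spike specified to $o(n)$ bits. It can also have a Hölder distribution function and all moments, with a spike of any precision.

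(iii) We prove converses (Theorem 6). Among laws with finitely many atoms, each of algebraic mass, they determine exactly when (1.1) holds in every $L^q$ (Corollary 2). For discrete noise, the answer depends on whether the ratios of its values are algebraic.

**Other Related Works** Mourtada (2022) bounds negative moments of sample covariance matrices, and hence the expected least squares risk, under a small-ball condition at all scales. That condition covers independent coordinates with bounded densities and excludes atoms. Zhu & Lu (2026) study the upper tail of the ridgeless risk for entries with densities.

For discrete entries, the smallest singular value is bounded by Litvak et al. (2005), Rudelson & Vershynin (2009) and Tikhomirov (2016). Hu et al. (2026) give sharp singularity asymptotics for square matrices. These lower-tail events contain the rank-deficient matrices, so their probabilities cannot be smaller than exponential. Rudelson (2024) obtains super-exponential bounds for a different event, that of a large corank. Extremely ill-conditioned $\pm1$ matrices were constructed by Alon & Vu (1997), and integer matrices with eigenvalue gaps $e^{-\Omega(n^2)}$ by Abrams et al. (2022).

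**Paper structure** Section 2 states the results we cite and explains why they do not control expectations. Section 3 defines the model. Section 4 contains the theorems and an outline of the proofs, and Section 5 lists what remains open. Complete proofs are in Appendices A–C.

## 2 Challenges With Discrete Noise

Throughout, the entries of $A\in\mathbb R^{n\times d}$ are independent copies of a fixed random variable $\xi$ with mean zero and variance one. We write
$$
N=\max(n,d),\qquad M=\min(n,d),\qquad m=N-M .
$$
The $M$-th singular value is $s_{\min}$. The operator norm $\|A^\dagger\|$ is the reciprocal of the smallest *nonzero* singular value, with $\|0^\dagger\|=0$. Logarithms are natural, and constants may depend on the law of $\xi$.

### 2.1 Random Matrix Theory Background

**Theorem 1** (Rudelson & Vershynin, 2009). *If $\xi$ is sub-Gaussian, there are $C\geq 1$ and $c_1>0$ such that for all $\epsilon\ge0$,*
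$$
\mathbb P\Big(s_{\min}(A)\le\epsilon\big(\sqrt N-\sqrt{M-1}\big)\Big)\le(C\epsilon)^{m+1}+e^{-c_1N}.
$$

**Theorem 2** (Tikhomirov, 2016). *For each $\delta>0$ there are $c_2,c_3>0$ such that, for all large $N\ge(1+\delta)M$ and every deterministic $Z\in\mathbb R^{n\times d}$,*
$$
\mathbb P\big(s_{\min}(Z+A)\le c_2\sqrt N\big)\le e^{-c_3N}.
$$

**Theorem 3** (Marchenko & Pastur, 1967; Bai & Yin, 1993; Knowles & Yin, 2017). *Let $d/n\to c\in(0,1)$, $\bar A=A/\sqrt n$ and $W=\bar A^T\bar A$. The spectral distribution of $W$ converges almost surely to the Marchenko–Pastur law $\nu_c$, for which $\int x^{-1}d\nu_c=(1-c)^{-1}$ and $\int x^{-2}d\nu_c=(1-c)^{-3}$.*

*Suppose also that $\xi$ has all moments. Then the extreme eigenvalues of $W$ converge to $(1\pm\sqrt c)^2$. For continuous $\varphi$ and deterministic $a,a'\in\mathbb R^d$, $f,g\in\mathbb R^n$ of bounded norm, the following tend to zero in probability:*
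$$
a^T\varphi(W)a'-a^Ta'\!\int\!\varphi\,d\nu_c,\qquad
f^T\bar A\varphi(W)a,\qquad
f^T\varphi(\bar A\bar A^T)g-f^Tg\Big(c\!\int\!\varphi\,d\nu_c+(1-c)\varphi(0)\Big).
$$

Knowles and Yin prove the last three limits for resolvents. The version for continuous $\varphi$ follows by uniform approximation.

### 2.2 Challenges with the Expected Risk

Take $\pm1$ entries and $n=2d$. The first two columns agree with probability $2^{-n}$, so Theorem 1 needs its additive term. Exact rank deficiency does not itself hurt, because the pseudoinverse ignores zero singular values.

The difficulty comes from matrices that are *nearly* rank deficient. Alon & Vu (1997) construct invertible $B\in\{\pm1\}^{d\times d}$ with
$$
\|B^{-1}\|\ge d^{\,d(1/2-o(1))}. \tag{2.1}
$$
An exceptional event of probability $e^{-c_1n}$ could therefore contribute as much as $e^{-c_1n}d^{\,d(1-o(1))}$ to the expected risk. To exclude this, we must separate nearly singular matrices from singular ones and show that the worst of the former are super-exponentially rare.

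## 3 Problem Setting

### 3.1 Data Model

The data matrix is $X=Z+A$, where the *signal* $Z$ is deterministic and $A$ is the *noise*.

**Definition 1.** The noise is *Hölder* if there are $C,\alpha>0$ such that $\mathbb P(a\le\xi\le a+t)\le Ct^\alpha$ for all $a\in\mathbb R$ and $t>0$. It is *algebraic* if $\xi$ takes finitely many values and the ratio of any two nonzero values is an algebraic number.

For algebraic noise we fix $\omega>0$ such that the values of $\xi/\omega$ are algebraic integers. Examples include $\pm1$ noise and any finite law with rational values and rational masses, once standardized.

**Assumption 1.** One of the following holds.

- **(H)** The noise is Hölder, and $Z$ is arbitrary.
- **(A)** The noise is algebraic, and there are integers $1\le g_n\le H_n$ with $\log H_n=o(n)$ such that $g_nZ/\omega$ has integer entries in $[-H_n,H_n]$.

Condition (A) says that the signal is specified to $o(n)$ bits. Neither case restricts the rank of $Z$. For the explicit risk formulas we take $Z=\theta vu^T$ with unit vectors $v\in\mathbb R^n$, $u\in\mathbb R^d$, and $\theta^2=O(n)$. Any such spike satisfies (A) once $\theta v/\omega$ and $u$ are rounded to $o(n)$ binary places.

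### 3.2 Target Functions

We use the two targets of Li & Sonthalia (2024):
$$
\text{signal-only: }\ y=Z\beta_*+\varepsilon,\qquad\qquad\text{signal-plus-noise: }\ y=X\beta_*+\varepsilon .
$$
Here $\beta_*$ is deterministic, and $\varepsilon$ is independent of $A$ with mean zero and covariance $\sigma^2I$.

### 3.3 Least Squares Estimation and Risk

The estimator is $\hat\beta=X^\dagger y$. An independent test point is $z+a$, where $\mathbb E zz^T=\gamma uu^T$ for a fixed $\gamma\ge0$, and $a$ is independent of $z$ with mean zero and covariance $I$. Its target is $z^T\beta_*$ in the first model and $(z+a)^T\beta_*$ in the second.

Averaging the squared error over the test point, $\varepsilon$ and $A$ gives $\mathcal R=\mathbf{Bias}+\sigma^2\,\mathbf{Variance}$, where
$$
\begin{aligned}
\mathbf{Variance}&=\mathbb E\big[\|X^\dagger\|_F^2+\gamma\|u^TX^\dagger\|^2\big],\\
\mathbf{Bias}_{so}&=(u^T\beta_*)^2\,\mathbb E\big[\theta^2\|X^\dagger v\|^2+\gamma(1-\theta u^TX^\dagger v)^2\big],\\
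\mathbf{Bias}_{spn}&=\mathbb E\big[\beta_*^T(I-X^\dagger X)\beta_*+\gamma\big(u^T(I-X^\dagger X)\beta_*\big)^2\big].
\end{aligned}\tag{3.1}
$$
These expectations involve no truncation and no conditioning on a good event.

## 4 Generalization Error

Our main result controls the pseudoinverse.

**Theorem 4** (Pseudoinverse at All Scales).

*(i) For algebraic noise there are $C,c_0>0$ such that, for all $n\ne d$ and all $t>0$,*
$$
\mathbb P\Big(\big(\sqrt N-\sqrt{M-1}\big)\|A^\dagger\|\ge t\Big)\le2\,(C/t)^{c_0m/\log N}.
$$

*(ii) For $\pm1$ noise and $d/n\to c\in(0,\infty)\setminus\{1\}$, the exponent in (i) cannot be replaced by $2N/\log N$, whatever the constant $C$.*

*(iii) Under Assumption 1, if $d/n\to c\in(0,\infty)\setminus\{1\}$, then for every $q>0$,*
$$
\limsup_{n\to\infty}\mathbb E\big(\sqrt n\,\|X^\dagger\|\big)^q<\infty .
$$

Part (i) remains informative close to the interpolation threshold.

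**Corollary 1** (Expected Double Descent). *For algebraic noise there is $C$ such that, whenever $|n-d|\ge C\log N$ and $n\neq d$,*
$$
\mathbb E\|A^\dagger\|_F^2=\frac{\min(n,d)}{|n-d|}\Big(1+O\Big(\frac1{|n-d|}\Big)\Big).
$$

We now add the spike. Let $\kappa=\mathbb E\xi^4-3$.

**Theorem 5** (Expected Risk for Spiked Data). *Let $Z=\theta vu^T$, suppose Assumption 1 holds, and suppose $\xi$ has all moments. Let $d/n\to c\in(0,\infty)\setminus\{1\}$, $\theta^2/n\to\ell\in[0,\infty)$, $\|\beta_*\|\to\rho<\infty$ and $u^T\beta_*\to b$. For $c<1$,*
$$
\mathbf{Variance}=\frac1{n-d-1}\Big[d+c\kappa+\frac{\gamma-\ell}{1+\ell}\Big]+o\Big(\frac1d\Big),
$$
$$
\mathbf{Bias}_{so}\to\frac{b^2}{(1+\ell)^2}\Big[\gamma+\frac{\ell(\ell+c)}{1-c}\Big],\qquad\mathbf{Bias}_{spn}\to0 .
$$
*For $c>1$,*
$$
\mathbf{Variance}=\frac1{d-n-1}\Big[n+\frac\kappa c-\frac{\ell}{c+\ell}+\frac{\gamma c(1+\ell)}{(c+\ell)^2}\Big]+o\Big(\frac1d\Big),
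$$
$$
\mathbf{Bias}_{so}\to b^2\Big[\frac{\gamma c^2}{(c+\ell)^2}+\frac{c\ell}{(c+\ell)(c-1)}\Big],\qquad
\mathbf{Bias}_{spn}\to\Big(1-\frac1c\Big)\Big(\rho^2-\frac{\ell b^2}{c+\ell}\Big)+\frac{\gamma b^2(c-1)^2}{(c+\ell)^2}.
$$

The spike corrections to the variance and the signal-only bias agree with the expressions of Li & Sonthalia (2024), after setting their $\tau_A^2=d$ and $\theta_{tst}^2/n_{tst}=\gamma$. These terms therefore do not require rotational invariance.

Two further variance terms have the same order $1/d$. One comes from the $-1$ in the denominator and is present for Gaussian noise too. The other is the fourth-cumulant term, familiar for smooth bounded spectral statistics (Najim & Yao, 2016). For $c>1$, our $b^2$ terms in $\mathbf{Bias}_{spn}$ also differ from those in their Theorem 3.

Without Assumption 1, the expected risk can diverge.

**Theorem 6** (When the Expected Risk Diverges).

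*(i) If $\xi$ has no atoms and is not Hölder, then $\mathbb E\|A^\dagger\|^2=\infty$ for all $n,d\ge2$.*

*(ii) If $\xi$ has an atom and is not purely atomic, then $\mathbb E\|A^\dagger\|^2=\infty$ for all $n,d\ge3$.*

*(iii) Suppose $\xi$ has distinct atoms $a_0,a_1,a_2$, with masses $p_0,p_1,p_2$, such that $(a_2-a_0)/(a_1-a_0)$ is transcendental. If $d/n\to c\in(0,\infty)$, then for every $q>0$,*
$$
\liminf_{n\to\infty}\frac{\log\mathbb E\|A^\dagger\|^q}{M^2}\ \ge\ \frac{q+1}{16}\log\Big(1+p_1^{2/(q+1)}\Big)-\max\Big(c,\frac1c\Big)\log\frac1{p_0}.
$$

*(iv) For $\pm1$ noise, $d/n\to c\in(0,1)$ and $Z=2^{-n}e_1e_1^T$, we have $\mathbb E\|X^\dagger\|^2\ge2^n$ for all large $n$.*

Part (ii) applies to a standardized ReLU of a Gaussian and to Gaussian entries with dropout. Part (iv) shows that $o(n)$ bits in condition (A) cannot be relaxed to $O(n)$ bits. Together, Theorems 4 and 6 give two classifications.

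**Corollary 2** (Universality in the Mean). *Let $d/n\to c\in(0,\infty)\setminus\{1\}$.*

*(i) Suppose $\xi$ has finitely many atoms, possibly none, and their masses are algebraic numbers. Then $\|A^\dagger\|_F^2\to V(c)$ in $L^q$ for every $q<\infty$ if and only if the noise is Hölder or algebraic.*

*(ii) Let $\mathcal S\subset\mathbb R$ be finite and contain $0$ and numbers of both signs. Consider all nondegenerate mean-zero laws on $\mathcal S$, rescaled to variance one. Then $\mathbb E\|A^\dagger\|_F^2\to V(c)$ for all of them if and only if all ratios of nonzero elements of $\mathcal S$ are algebraic.*

**Example 1.** Give mass $10^{-6}$ to each of $\pm1,\pm\alpha$ and the remaining mass to $0$. Rescale to variance one and take $n=2d$. For both $\alpha=\sqrt2$ and $\alpha=\pi$, the variance $\|A^\dagger\|_F^2$ tends to $1$ almost surely. For $\alpha=\sqrt2$ its expectation also tends to $1$. For $\alpha=\pi$, Theorem 6(iii) shows that its expectation eventually exceeds $\exp(10^{-5}d^2)$.

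**Proof Idea** Suppose a tall matrix has a tiny nonzero singular value. A row basis of maximal volume then determines a unit vector $w$ in the row space that is almost orthogonal to every row. There are two possibilities for $w$.

- All its coordinates are close to signed sums of a few of them. The approximate relation then involves only a few unknowns, and arithmetic lets us round it to an exact relation. This places $w$ near the kernel, which is impossible for a vector in the row space.
- It has $k$ coordinates with well-separated subset sums. Then each row outside the basis is almost orthogonal to $w$ with probability $e^{-\Omega(k)}$.

There are at least $m$ rows outside the basis, and $k$ can be taken of order $\log t/\log N$. This gives the exponent in Theorem 4.

The use of a maximal set with separated subset sums comes from inverse Littlewood–Offord theory (Tao & Vu, 2009). The union bound over row bases is a sample compression argument (Littlestone & Warmuth, 1986). The rounding step is what distinguishes nearly singular matrices from singular ones. For Theorem 5 we follow Li & Sonthalia (2024) in using a rank-one update of the pseudoinverse (Meyer, 1973). For Theorem 6(iii) we encode $e^{\Omega(M^2)}$ integer polynomials in matrices and apply the pigeonhole principle, in the spirit of Abrams et al. (2022).

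## 5 Limitation and Future Work

**The peak.** Corollary 1 leaves out the window $|n-d|<C\log N$. Our argument gains at most an exponential factor from each extra row, so it cannot offset (2.1) with a bounded number of extra rows. That case resembles the conjecture that the determinant of a random $\pm1$ matrix takes each nonzero value with super-exponentially small probability (Vu, 2021).

**Other laws.** For laws as in Theorem 6(iii), high moments always diverge. We prove that the expected risk itself diverges only when one atom dominates. We do not classify purely atomic laws with infinite support, or transcendental translates of algebraic laws. The divergences come from very rare training sets and do not describe a typical run.

**Other signals.** Theorem 4(iii) allows signals of any rank. The explicit formulas in Theorem 5 are for one spike of bounded strength, and give the bias only to leading order. The signal does not depend on the noise.

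## 6 Conclusion

For $\pm1$ noise and other algebraic noise, the expected variance of least squares follows the Gaussian double descent curve outside a logarithmic window. In the proportional regime with $c\neq 1$, this extends to the corrections caused by a bounded spike specified to $o(n)$ bits. Both results rest on a bound for the pseudoinverse that holds at all scales. The limiting spectrum alone cannot decide such questions: two bounded noise laws with the same limiting spectrum can have expected risks of order $1$ and $e^{\Omega(n^2)}$.

## A Proof of Theorem 4 (Pseudoinverse)

Transposition preserves singular values, so we work with $N\times M$ matrices. Fix a number field $K\subset\mathbb R$ of degree $D$. For $H\ge1$, say that a matrix has *height at most $H$* if its entries are algebraic integers of $K$ and all their conjugates have modulus at most $H$. For $K=\mathbb Q$, this means integer entries in $[-H,H]$.

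The only arithmetic fact we use is that the product of the $D$ conjugates of a nonzero algebraic integer of $K$ has modulus at least one.

### A.1 Step 1: Bound matrices with few columns

**Lemma 1.** *If $Y$ has $k$ columns and height at most $H$, then $\|Y^\dagger\|\le(kH)^{kD}$.*

*Proof.* Let $r\ge1$ be the rank, and let $Y_0$ be an invertible $r\times r$ submatrix. Each conjugate of $Y_0$ has operator norm at most $rH$. So each conjugate of $\det Y_0$ has modulus at most $(rH)^r$, and hence $|\det Y_0|\ge(rH)^{-r(D-1)}$. Therefore
$$
s_r(Y)\ge s_r(Y_0)\ge\frac{|\det Y_0|}{\|Y_0\|^{r-1}}\ge(rH)^{-rD}\geq (kH)^{-kD}.\qquad\square
$$

### A.2 Step 2: Find separated coordinates in an almost null vector

Call a set $J$ of coordinates *$\delta$-separated for $w$* if $|\sum_{j\in J}\eta_jw_j|>\delta$ for every nonzero $\eta\in\{-1,0,1\}^J$. Equivalently, the sums of the $w_j$ over distinct subsets of $J$ differ by more than $\delta$. Subsets of a separated set are separated.

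**Lemma 2.** *Let $B$ have $M$ columns, at most $M$ rows, and height at most $H$. Let $w$ be a unit vector in the row space of $B$ with $\|Bw\|\le\delta$. If $k\ge1$ and*
$$
3M^{5/2}H\,(M^2H)^{(k-1)D}\,\delta<1, \tag{A.1}
$$
*then some set of $k$ coordinates is $\delta$-separated for $w$.*

*Proof.* Suppose not, and let $J$ be a maximal $\delta$-separated set, so $|J|\le k-1$. It is nonempty, because $\max_j|w_j|\ge M^{-1/2}>\delta$.

For $j\notin J$, maximality gives a nontrivial signed sum over $J\cup\{j\}$ of modulus at most $\delta$. This sum must involve $w_j$. So every coordinate of $w$ lies within $\delta$ of a $\{-1,0,1\}$-combination of the entries of $g=(w_j)_{j\in J}$. That is, there is $T\in\{-1,0,1\}^{M\times|J|}$ with
$$
\|w-Tg\|\le\sqrt M\,\delta .
$$
Since $\|B\|\le MH$, we get $\|BTg\|\le\delta+M^{3/2}H\delta\le2M^{3/2}H\delta$.

The matrix $BT$ has $|J|\le\min(k-1,M)$ columns and height at most $MH$. Let $g'$ be the orthogonal projection of $g$ onto $\ker(BT)$. By Lemma 1,
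$$
\|g-g'\|\le(M^2H)^{(k-1)D}\cdot2M^{3/2}H\delta .
$$
The vector $Tg'$ lies in $\ker B$, so it is orthogonal to $w$. Using $\|T\|\le M$,
$$
1\le\|w-Tg'\|\le\sqrt M\delta+M\|g-g'\|\le3M^{5/2}H(M^2H)^{(k-1)D}\delta .
$$
This contradicts (A.1). $\square$

### A.3 Step 3: Use the rows outside a basis

**Proposition 1.** *Let $Y$ be an $N\times M$ random matrix with $m=N-M\ge1$, independent entries, and height at most $H$. Suppose there are $\Delta\ne0$ and $p>0$ such that each entry has two values that differ by $\Delta$ and each have probability at least $p$. Put*
$$
L=(2MH)^{3D},\qquad k_0=\big\lceil p^{-1}\log(6N/m)\big\rceil .
$$
*Then for all integers $k\ge k_0$ and all $1\le q\le pm/(2\log L)$,*
$$
\mathbb P\big(\|Y^\dagger\|\ge L^k\big)\le e^{-pm(k-k_0)},\qquad\mathbb E\|Y^\dagger\|^q\le2L^{q(k_0+1)} .
$$

*Proof.* Let $\epsilon=L^{-k}$, and denote the rows by $y_1,\dots,y_N$. Let $I$ be a set of $r$ row indices, with $1\le r\le M$. If $Y_I$ has rank $r$, let $w_I$ be a unit right singular vector for $s_r(Y_I)$, chosen as a function of $Y_I$ alone. Define the event
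$$
\mathcal E_I=\Big\{\operatorname{rank}Y_I=r,\quad s_r(Y_I)\le\epsilon,\quad|y_i^Tw_I|\le\sqrt M\epsilon\ \text{ for all }i\notin I\Big\}.
$$

*Covering.* Suppose $\|Y^\dagger\|\ge1/\epsilon$, and let $r=\operatorname{rank}Y$. Choose $r$ rows $I$ whose parallelepiped has maximal volume. Every row is a combination of these with coefficients in $[-1,1]$, since otherwise an exchange would increase the volume. Also $\|Y_Iw_I\|=s_r(Y_I)\le s_r(Y)\le\epsilon$. Hence $|y_i^Tw_I|\le\sqrt r\,\epsilon$ for every $i$, and $\mathcal E_I$ occurs.

*Separation.* Fix $I$ and condition on $Y_I$, assuming that it satisfies the first two conditions of $\mathcal E_I$. Let $\delta=2\sqrt M(2H)^{D-1}\epsilon$, so $\delta\ge\epsilon$. The left side of (A.1) equals
$$
3M^3(2H)^D(M^2H)^{(k-1)D}L^{-k}.
$$
This is less than one, because $L>3M^3(2H)^D$ and $L\ge(M^2H)^D$. Lemma 2 gives a set $J$ of $k$ coordinates that is $\delta$-separated for $w_I$. The conjugates of $\Delta$ have modulus at most $2H$, so $|\Delta|\ge(2H)^{1-D}$. Thus
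$$
|\Delta|\delta\ge2\sqrt M\epsilon. \tag{A.2}
$$

*One row.* Fix $i\notin I$. Each entry $Y_{ij}$ with $j\in J$ can be generated as a mixture: with probability $2p$ it is uniform on its two distinguished values, and otherwise it is drawn from the remaining law. Let $J_0\subseteq J$ be the set where the first alternative is used. Condition on $J_0$ and on the entries of the row outside $J_0$.

There remain $2^{|J_0|}$ equally likely choices. By separation and (A.2), their values of $y_i^Tw_I$ differ pairwise by more than $2\sqrt M\epsilon$. At most one of them has $|y_i^Tw_I|\le\sqrt M\epsilon$. Therefore
$$
\mathbb P\big(|y_i^Tw_I|\le\sqrt M\epsilon\ \big|\ Y_I\big)\le\mathbb E\,2^{-|J_0|}=(1-p)^k .
$$

*All rows.* The rows are independent, so $\mathbb P(\mathcal E_I)\le(1-p)^{k(N-r)}$. Put
$$
x=\frac{eN(1-p)^k}{m}\le\tfrac12e^{-p(k-k_0)} .
$$
We sum over $I$, writing $j=N-r\ge m$ and using $\binom Nj\le(eN/m)^j$:
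$$
\mathbb P\big(\|Y^\dagger\|\ge L^k\big)\le\sum_{j\ge m}\binom Nj(1-p)^{kj}\le\sum_{j\ge m}x^j\le2x^m\le e^{-pm(k-k_0)} .
$$

*Moments.* The condition on $q$ gives $e^{-pm}\le L^{-2q}$, and $L^q\ge8$. Hence
$$
\mathbb E\|Y^\dagger\|^q\le L^{qk_0}+\sum_{j\ge0}L^{q(k_0+j+1)}e^{-pmj}\le\Big(\frac18+\frac87\Big)L^{q(k_0+1)}.\qquad\square
$$

### A.4 Step 4: Treat Hölder noise

**Lemma 3.** *Let the noise be Hölder with exponent $\alpha$, let $Z$ be arbitrary, and let $N\geq2$. If $2\le q\le\alpha(m+1)/2$, then $\mathbb E\|X^\dagger\|^q\le N^{Cq}$.*

*Proof.* The entries are independent and have no atoms, so $X$ has full column rank almost surely. Then $\|X^\dagger\|_F^2=\sum_j\mathrm{dist}_j^{-2}$, where $\mathrm{dist}_j$ is the distance from column $j$ to the span of the other columns.

Condition on those other columns, and call column $j$ $x$. Then $\mathrm{dist}_j=\|Ux\|$ for an $(m+1)\times N$ matrix $U$ with orthonormal rows. Choose $m+1$ columns $J$ that maximize $|\det U_J|$. By Cramer's rule, the entries of $U_J^{-1}U$ lie in $[-1,1]$. So $\|U_J^{-1}\|=\|U_J^{-1}U\|\le N$.

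If $\|Ux\|\le t$, then $\|U_J^{-1}Ux\|\le Nt$. This confines each $x_i$ with $i\in J$ to an interval of length $2Nt$ determined by the coordinates outside $J$. Hence $\mathbb P(\mathrm{dist}_j\le t)\le(C'Nt)^{\alpha(m+1)}$. Integrating gives $\mathbb E\,\mathrm{dist}_j^{-q}\le2(C'N)^q$. Finally, $\|X^\dagger\|^q\le M^{q/2}\sum_j\mathrm{dist}_j^{-q}$. $\square$

### A.5 Step 5: Combine the scales

*Proof of Theorem 4(i).* Apply Proposition 1 to $Y=A/\omega$. Here $D,H,p$ are constants. So $\log L\le C_1\log N$, and $mk_0\le C_2N$ because $m\log(6N/m)\le 6N/e$. Take $C$ from Theorem 1. We may assume $t\ge C$. Let $\Lambda$ be a large constant.

First suppose $\log t>\Lambda k_0\log N$. On the event in question, $\|Y^\dagger\|\ge\omega t/\sqrt N\ge\sqrt t$. The integer $k=\lfloor\log t/(2\log L)\rfloor$ satisfies $L^k\le\sqrt t$ and $k\ge2k_0$. Hence $k-k_0\ge\log t/(8\log L)$, and the probability is at most $t^{-pm/(8C_1\log N)}$.

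Now suppose $\log t\le\Lambda k_0\log N$. Theorem 1 bounds the probability by $(C/t)^{m+1}+e^{-c_1N}$. For small $c_0$,
$$
\frac{c_0m}{\log N}\le m+1,\qquad\frac{c_0m}{\log N}\log t\le c_0\Lambda C_2N\le c_1N .
$$
So each of the two terms is at most $(C/t)^{c_0m/\log N}$. Taking also $c_0\le p/(8C_1)$ covers both cases. $\square$

*Proof of Theorem 4(ii).* Take the $M\times M$ matrix $B$ from (2.1) and append $m$ copies of its first row. The resulting matrix $A_0$ has full column rank and satisfies $\sqrt N\|A_0^\dagger\|\ge\|B^{-1}\|$. Since $\mathbb P(A=A_0)=2^{-NM}$, the probability in (i) is at least $2^{-NM}$ at some $t=M^{M(1/2-o(1))}$. At this $t$,
$$
2(C/t)^{2N/\log N}=e^{-(1-o(1))NM},
$$
which is smaller than $2^{-NM}$ for large $N$. $\square$

*Proof of Theorem 4(iii).* We may assume $q\ge1$. We first claim that $\mathbb E\|X^\dagger\|^{2q}\le e^{o(n)}$. Under (H), this is Lemma 3.

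Under (A), apply Proposition 1 to $Y=g_nX/\omega$. Its height is $O(H_n)$, and for $\Delta$ we take $g_n/\omega$ times the difference of two values of $\xi$. Then $k_0=O(1)$, $\log L=o(n)$, and $m$ has order $n$. So the moment bound applies with exponent $2q$ for large $n$. Since $\|X^\dagger\|=(g_n/\omega)\|Y^\dagger\|$, the claim follows.

Theorem 2 and the Cauchy–Schwarz inequality now give
$$
\mathbb E\big(\sqrt N\|X^\dagger\|\big)^q\le c_2^{-q}+N^{q/2}e^{o(n)}e^{-c_3N/2}=c_2^{-q}+o(1).\qquad\square
$$

## B Proof of Theorem 5 (Spiked Data) and Corollary 1

### B.1 Step 1: Expand the variance without the spike

By transposition, assume $n>d$, and put $h=n-d+1$. We treat two settings together: that of Corollary 1, and that of Theorem 5 with $Z=0$. In both,
$$
\big(\mathbb E\|A^\dagger\|^4\big)^{1/2}\le Cn/h^2. \tag{B.1}
$$
In the first setting, the exponent in Theorem 4(i) is at least $8$ once the constant in Corollary 1 is large, and $\sqrt n-\sqrt{d-1}\ge h/(2\sqrt n)$. In the second, use Theorem 4(iii).

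Let $\Omega$ be the event that $A$ has full column rank. By Theorem 1 or 2, its complement has probability exponentially small in $n$. By (B.1), the complement contributes $O(d/h^3)$ to $\mathbb E\|A^\dagger\|_F^2$.

Let $a$ be the first column, let $P$ project onto the orthogonal complement of the other columns, and put $Q=a^TPa$. By the distance identity in Lemma 3 and symmetry,
$$
\mathbb E\big[\|A^\dagger\|_F^2;\Omega\big]=d\,\mathbb E[Q^{-1};\Omega].
$$
Write $\Omega'=\{\operatorname{rank}P=h\}$, so that $\Omega=\Omega'\cap\{Q>0\}$. Conditionally on $P$ of rank $h$,
$$
\mathbb EQ=h,\qquad\operatorname{Var}Q=2h+\kappa\sum_iP_{ii}^2,\qquad\mathbb E|Q-h|^j\le C_jh^{j/2}\quad(j\ge2).
$$
The last bound is the quadratic form inequality of Bai & Silverstein (2010, Lemma B.26).

The conditional probability of $Q<h/2$ is $O(n^{-8})$. In the proportional setting this follows from the moment bound with $j=16$. In the setting of Corollary 1, $\xi$ is bounded, and the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives the bound $2e^{-c'h}$, where $h\ge C\log n$. Since $Q^{-1}\le\|A^\dagger\|^2$ on $\Omega$, (B.1) gives
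$$
\mathbb E[Q^{-1};\Omega,\ Q<h/2]=O(h^{-3}).
$$

Let $\pi(Q)=h^{-1}-(Q-h)h^{-2}+(Q-h)^2h^{-3}$. For $Q\ge h/2$ we have $|Q^{-1}-\pi(Q)|\le2|Q-h|^3h^{-4}$. For $0\le Q<h/2$ we have $|\pi(Q)|\le3/h$. Hence $\mathbb E[Q^{-1};\Omega]=\mathbb E[\pi(Q);\Omega']+O(h^{-5/2})$, and
$$
\mathbb E\|A^\dagger\|_F^2=\frac dh\Big(1+\frac2h+\frac\kappa{h^2}\,\mathbb E\Big[\sum_iP_{ii}^2;\Omega'\Big]+O(h^{-3/2})\Big). \tag{B.2}
$$
On $\Omega'$ we have $\sum_iP_{ii}^2\le h$. This proves Corollary 1.

Now let $d/n\to c<1$. Remove the first column of $A$. Let $x$ be the first row of what remains, and let $S$ be the sum of the outer products of the other rows. With probability tending to one, $S$ is invertible and $P_{11}=(1+x^TS^{-1}x)^{-1}$.

By Theorem 3, $\operatorname{Tr}S^{-1}\to c/(1-c)$ and $\|S^{-1}\|_F\to0$ in probability. The conditional variance of $x^TS^{-1}x$ is $O(\|S^{-1}\|_F^2)$, so $P_{11}\to1-c$ in probability. By symmetry and bounded convergence, the $\kappa$ term in (B.2) is $\kappa/n+o(1/n)$. Thus
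$$
\mathbb E\|A^\dagger\|_F^2=\frac{d+c\kappa}{n-d-1}+o(1/d). \tag{B.3}
$$

### B.2 Step 2: Compute the effect of the spike in probability

**Lemma 4.** *Let $\xi$ have all moments, $d/n\to c\in(0,1)$ and $\theta^2/n\to\ell<\infty$. Then, in probability,*
$$
n\big(\|X^\dagger\|_F^2-\|A^\dagger\|_F^2\big)\to\frac{-\ell}{(1+\ell)(1-c)},\qquad n\|u^TX^\dagger\|^2\to\frac1{(1+\ell)(1-c)},
$$
$$
n\|X^\dagger v\|^2\to\frac{\ell+c}{(1+\ell)^2(1-c)},\qquad\theta u^TX^\dagger v\to\frac\ell{1+\ell}.
$$
*For deterministic $f,g\in\mathbb R^n$ of bounded norm,*
$$
f^T(I-XX^\dagger)g=(1-c)\Big(f^Tg-\frac\ell{1+\ell}(f^Tv)(g^Tv)\Big)+o_{\mathbb P}(1).
$$

*Proof.* Put $t=\theta/\sqrt n$, $\bar X=X/\sqrt n$, $k=\bar A^\dagger v$ and $s=v-\bar Ak$. With probability tending to one, the spectrum of $W$ lies in a fixed compact subset of $(0,\infty)$. So Theorem 3 applies to negative powers and gives, in probability,
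$$
\|s\|^2\to1-c,\qquad\|k\|^2\to\frac c{1-c},\qquad u^TW^{-1}u\to\frac1{1-c},\qquad u^TW^{-2}u\to\frac1{(1-c)^3}.
$$
It also shows that $u^Tk$, $u^TW^{-1}k$ and $u^TW^{-1}\bar A^Tf$ tend to zero, and that $f^T\bar A\bar A^\dagger g=c\,f^Tg+o_{\mathbb P}(1)$.

Let $T=I+tku^T$ and $\tau=t/(1+tu^Tk)=t+o_{\mathbb P}(1)$. Then
$$
\bar X=(\bar A+\tau su^T)T,\qquad T^{-1}=I-\tau ku^T,\qquad u^TT^{-1}=(1+o_{\mathbb P}(1))\,u^T .
$$
Put $\mu=\tau^2\|s\|^2$, which tends to $\ell(1-c)$, and let $G=(W+\mu uu^T)^{-1}$. Since $\bar A^Ts=0$,
$$
(\bar X^T\bar X)^{-1}=T^{-1}GT^{-T},\qquad\bar X^\dagger=T^{-1}G(\bar A^T+\tau us^T).
$$
The Sherman–Morrison formula gives
$$
G=W^{-1}-\frac{\mu\,W^{-1}uu^TW^{-1}}{1+\mu u^TW^{-1}u},\qquad Gu=\frac{W^{-1}u}{1+\ell+o_{\mathbb P}(1)} .
$$
So $u^TGu\to((1+\ell)(1-c))^{-1}$, which proves the second limit. For the first,
$$
\begin{aligned}
\operatorname{Tr}(\bar X^T\bar X)^{-1}-\operatorname{Tr}W^{-1}&=\operatorname{Tr}(G-W^{-1})-2\tau u^TGk+\tau^2\|k\|^2u^TGu\\
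&\to\frac{-\ell+\ell c}{(1+\ell)(1-c)^2}=\frac{-\ell}{(1+\ell)(1-c)}.
\end{aligned}
$$
Next, $G\bar A^Tv=k-\mu(u^Tk)Gu$ and $s^Tv=\|s\|^2$. So, up to vectors of norm $o_{\mathbb P}(1)$,
$$
\bar X^\dagger v=T^{-1}\big(k+t(1-c)Gu\big)=\frac{k+t(1-c)W^{-1}u}{1+\ell}.
$$
Its squared norm gives the third limit, and its inner product with $tu$ gives the fourth.

Finally, $XX^\dagger=(\bar A+\tau su^T)G(\bar A^T+\tau us^T)$. Every term containing $u^TW^{-1}\bar A^Tf$ or $u^TW^{-1}\bar A^Tg$ is negligible, so
$$
f^TXX^\dagger g=c\,f^Tg+\ell\,(f^Ts)(g^Ts)\,u^TGu+o_{\mathbb P}(1).
$$
Substituting $f^Ts=(1-c)f^Tv+o_{\mathbb P}(1)$, and likewise for $g$, completes the proof. $\square$

For $c>1$, apply (B.3) and Lemma 4 to $X^T$. This replaces $(n,d,c,\ell,u,v)$ by $(d,n,1/c,\ell/c,v,u)$. We obtain
$$
\mathbb E\|A^\dagger\|_F^2=\frac{n+\kappa/c}{d-n-1}+o(1/d),
$$
and, in probability,
$$
(d-n)\big(\|X^\dagger\|_F^2-\|A^\dagger\|_F^2\big)\to\frac{-\ell}{c+\ell},\qquad(d-n)\|u^TX^\dagger\|^2\to\frac{c(1+\ell)}{(c+\ell)^2},
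$$
$$
\theta^2\|X^\dagger v\|^2\to\frac{c\ell}{(c+\ell)(c-1)},\qquad\theta u^TX^\dagger v\to\frac\ell{c+\ell},
$$
$$
\beta_*^T(I-X^\dagger X)\beta_*\to\Big(1-\frac1c\Big)\Big(\rho^2-\frac{\ell b^2}{c+\ell}\Big),\qquad u^T(I-X^\dagger X)\beta_*\to\frac{b(c-1)}{c+\ell}.
$$

### B.3 Step 3: Pass to expectations

By Theorem 4(iii), $n\|X^\dagger\|^2$ and $n\|A^\dagger\|^2$ are bounded in $L^2$ for large $n$. The random variables in the two bias terms of (3.1), as well as $n\|u^TX^\dagger\|^2$, are at most $C(1+n\|X^\dagger\|^2)$. They are therefore uniformly integrable.

When $X$ and $A$ both have full rank, their singular values interlace, because $X-A$ has rank at most one. This gives
$$
n\big|\|X^\dagger\|_F^2-\|A^\dagger\|_F^2\big|\le n\max\big(\|X^\dagger\|^2,\|A^\dagger\|^2\big).
$$
The remaining event has exponentially small probability by Theorem 2. By Cauchy–Schwarz, it contributes $o(1)$ to the expectation of the left side.

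So the limits in probability from Step 2 also hold in expectation. For $c<1$, we have $X^\dagger X=I$ with probability tending to one, so $\mathbf{Bias}_{spn}\to0$. Substituting the other limits and the two expansions of $\mathbb E\|A^\dagger\|_F^2$ into (3.1) proves Theorem 5. $\square$

## C Proof of Theorem 6 (Divergence) and Corollary 2

### C.1 Step 1: Embed a small matrix

**Lemma 5.** *Let $B$ be an invertible $k\times k$ matrix with $k<M$, and let $a\in\mathbb R$. The $n\times d$ matrix*
$$
A_0=a\mathbf 1\mathbf 1^T+\begin{bmatrix}B&0\\0&0\end{bmatrix}
$$
*satisfies $\|A_0^\dagger\|\ge\|B^{-1}\|$.*

*Proof.* Subtracting the last row from the first $k$ shows that the row space contains $\mathbb R^k\times\{0\}$. If $a\ne0$, it also contains $f=(0,\dots,0,1,\dots,1)/(d-k)$, where the first $k$ coordinates vanish.

Given $w\in\mathbb R^k$, put $w'=(w,0)$ if $a=0$, and $w'=(w,0)-(\sum_jw_j)f$ otherwise. Then $w'$ lies in the row space, $\|w'\|\ge\|w\|$, and $A_0w'=(Bw,0)$. Hence $\|w\|\le\|A_0^\dagger\|\,\|Bw\|$. $\square$

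### C.2 Step 2: Treat laws with a continuous part

*Proof of Theorem 6(i).* Assume $n\ge d$, transposing if necessary. Then $A$ has full column rank almost surely. Let $\psi(t)=\sup_a\mathbb P(a\le\xi\le a+t)$.

With probability at least $\psi(t)^{2n}$, the first two columns differ by at most $t$ in every row. On that event, $s_{\min}(A)\le\sqrt n\,t$. So
$$
\mathbb E\|A^\dagger\|^2\ge\frac{\psi(t)^{2n}}{nt^2}\qquad\text{for all }t>0 .
$$
If the left side is finite, then $\psi(t)\le Ct^{1/n}$, and the noise is Hölder. $\square$

*Proof of Theorem 6(ii).* Let $a$ be an atom. With positive probability, the four upper-left entries come from the atomless part of the law within a fixed bounded interval, and all other entries equal $a$. Condition on this event. Then $A$ has the form in Lemma 5, where $B$ is $2\times2$ with i.i.d. bounded atomless entries. It is invertible almost surely.

The ratios $\zeta=B_{11}/B_{12}$ and $\zeta'=B_{21}/B_{22}$ are i.i.d., and $B(1,-\zeta)^T=(0,B_{22}(\zeta'-\zeta))^T$. So $\|B^{-1}\|\ge c'/|\zeta-\zeta'|$ for a constant $c'>0$.

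Divide a bounded interval of positive $\zeta$-probability into pieces of length $t$. Cauchy–Schwarz gives $\mathbb P(|\zeta-\zeta'|\le t)\ge c''t$ for small $t$. Hence $\mathbb E|\zeta-\zeta'|^{-2}\ge c''/t$ for all small $t$, and this expectation is infinite. $\square$

### C.3 Step 3: Treat transcendental ratios

*Proof of Theorem 6(iii).* Let $\alpha=(a_2-a_0)/(a_1-a_0)$ and $r=\lfloor(M-2)/4\rfloor$. For an $r\times r$ matrix $S$ with entries in $\{0,1\}$, define
$$
F(S)=\sum_{j=1}^r\sum_{i=0}^{r-1}S_{ji}(-2)^i(-\alpha)^{r-j}.
$$
The map $F$ is injective, because $\alpha$ is transcendental and base $-2$ expansions are unique. Its values lie in $[-R,R]$ for some $R=e^{O(r)}$.

Given $S\ne S'$, we build a square matrix $B(S,S')$ of order $4r+1$ with entries in $\{0,1,\alpha\}$. Its columns correspond to the variables $w_0$; $g_i,g_i',h_i$ for $0\le i<r$; and $z_j$ for $1\le j\le r$. Its rows are the linear forms
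$$
\begin{aligned}
&g_0+w_0,\qquad g_0'+w_0,\\
&g_i+g_{i-1}+g_{i-1}',\qquad g_i'+g_{i-1}+g_{i-1}'&&(1\le i<r),\\
&h_i+g_i&&(0\le i<r),\\
&z_j+\alpha z_{j-1}+\textstyle\sum_i\big(S_{ji}g_i+S_{ji}'h_i\big)&&(1\le j\le r),\\
&z_r,
\end{aligned}
$$
with the convention $z_0=0$.

Setting the first $4r$ forms to zero determines every variable from $w_0$. It gives $g_i=g_i'=-h_i=-(-2)^iw_0$ and $z_r=(F(S)-F(S'))w_0$. Since $F(S)\ne F(S')$, the matrix is invertible. Taking $w_0=1$ shows that
$$
\|B(S,S')^{-1}\|\ge|F(S)-F(S')|^{-1}. \tag{C.1}
$$

Let $x=p_1^{2/(q+1)}$. Choose $k$ to maximize $\binom{r^2}kx^k$, and put $\Gamma=\binom{r^2}k$. By the binomial theorem,
$$
\Gamma\ge\Gamma x^k\ge\frac{(1+x)^{r^2}}{r^2+1}. \tag{C.2}
$$
Order the $\Gamma$ matrices $S$ with exactly $k$ ones by the value of $F$. The consecutive gaps sum to at most $2R$. So at least $(\Gamma-1)/2$ consecutive pairs satisfy $|F(S)-F(S')|\le4R/(\Gamma-1)$.

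For each such pair, form the matrix of Lemma 5 with $a=a_0$ and block $(a_1-a_0)B(S,S')$. It has $2k+O(r)$ entries equal to $a_1$ and $r-1$ entries equal to $a_2$. All other entries equal $a_0$. So $A$ equals this matrix with probability at least $p_0^{nd}p_1^{2k}e^{-O(r)}$.

Different pairs give different matrices. Summing over the pairs and using (C.1) and Lemma 5,
$$
\mathbb E\|A^\dagger\|^q\ge e^{-O(r)}\,p_0^{nd}\,p_1^{2k}\,\Gamma^{q+1}=e^{-O(r)}\,p_0^{nd}\,\big(\Gamma x^k\big)^{q+1}.
$$
Now apply (C.2), together with $r^2/M^2\to1/16$ and $nd/M^2\to\max(c,1/c)$. $\square$

### C.4 Step 4: Treat the small spike

*Proof of Theorem 6(iv).* The first two columns of $A$ agree with probability $2^{-n}$. This event is independent of columns $2,\dots,d$. By Theorem 2, the matrix obtained from $A$ by deleting the first row and the first column has full column rank with probability at least $1/2$ for large $n$.

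When both events occur, $X(e_1-e_2)=2^{-n}e_1$, and $X$ has full column rank. Hence $\|X^\dagger\|^2\ge2\cdot4^n$ with probability at least $2^{-n-1}$. $\square$

### C.5 Step 5: Deduce the classifications

*Proof of Corollary 2.* By transposition, assume $c<1$. The first statement of Theorem 3, together with Theorem 2, gives $\|A^\dagger\|_F^2\to V(c)$ in probability. If the noise is Hölder or algebraic, then $\|A^\dagger\|_F^2\le n\|A^\dagger\|^2$ is eventually bounded in each $L^q$, by Theorem 4(iii). This proves sufficiency in both parts.

For necessity in (i), note that $\|A^\dagger\|^2\le\|A^\dagger\|_F^2$. By Theorem 6(i) and (ii), the noise is Hölder or purely atomic. In the second case it has finitely many values $a_0,a_1,\dots$, with algebraic masses $p_0,p_1,\dots$.

The lower bound in Theorem 6(iii) is positive for large $q$. So every ratio $\alpha_i=(a_i-a_0)/(a_1-a_0)$ must be algebraic. Since $\xi$ has mean zero,
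$$
a_i=(a_1-a_0)\Big(\alpha_i-\sum_jp_j\alpha_j\Big).
$$
All values are therefore algebraic multiples of $a_1-a_0$, and the noise is algebraic.

For necessity in (ii), suppose $a_2/a_1$ is transcendental for some nonzero $a_1,a_2\in\mathcal S$. Choose a mean-zero law $\nu$ with support $\mathcal S$, and rescale $(1-\eta)\delta_0+\eta\nu$ to variance one. Apply Theorem 6(iii) with $a_0=0$ and $q=2$. Here $p_0\ge1-\eta$ and $p_1=\eta\,\nu(\{a_1\})$.

For small $\eta$, the lower bound is at least $c'\eta^{2/3}-C\eta>0$. For this law, $\mathbb E\|A^\dagger\|_F^2\to\infty$. $\square$
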